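# Ignored or Forged: A Sharp Threshold for the Faithfulness of GNN Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Explainable Graph Neural Networks (SE-GNNs) are trained to return small subgraphs, which are then scored by deleting edges at random and checking whether the prediction changes. We determine how small such an explanation can be while keeping a near-perfect score, when the model may be redesigned freely. On dense Erdős–Rényi graphs there is a sharp threshold, and it is the same for all non-degenerate binary tasks. For uniformly random graphs on $n$ nodes and uniformly random deletions, it equals $\frac{8}{25}\log_2^2 n$ edges. Below the threshold, for every permutation-invariant classifier and almost every input, all explanations get asymptotically the same sufficiency score as the empty one. Above it, every task has an accurate model whose explanations reach the optimal faithfulness score while depending on the task only through the label. The optimal forgery is a clique on nodes of unusually high degree.

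## 1. Introduction

An ***SE-GNN*** selects a subgraph of its input and predicts from that subgraph alone. Azzolin et al. (2025) showed that common training objectives make it select a ***Minimal Explanation*** (ME), a smallest subgraph that preserves the label. They gave a task on which MEs have zero faithfulness. They also proved that an explanation has a maximal sufficiency score exactly when it contains a ***Prime Implicant*** (PI) explanation, and observed that PIs can be very large.

These results leave room for improvement. They treat the classifier as given, whereas the designer of an SE-GNN chooses how it behaves on perturbed inputs. They also concern the extreme values of the score, whereas a value close to the maximum would satisfy any practical evaluation. We therefore ask: *over all accurate models for a task, how small can an explanation with near-maximal faithfulness be?*

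We answer this question for inputs drawn from $G(n,p)$ and perturbations that keep each edge with probability $\theta$. For fixed $0<p\le\frac12$ and $0<\theta<1$, the answer is $(c^*+o(1))\ln^2 n$ edges, where

$$
c^*=\frac{2}{\gamma^2},\qquad \gamma=\ln\frac1p+\frac{1-p\theta}{1-\theta}\,\ln\frac1\theta . \tag{1}
$$

For $p=\theta=\frac12$ this is $\frac8{25}\log_2^2n$. The task does not appear in (1). The threshold is the cost of sending one bit through the perturbation to a receiver who cannot see node identities.

**Contributions.**

- We construct, for every task, an SE-GNN whose explanations lie just above the threshold, only encode the label, and have asymptotically optimal faithfulness (Theorem 3.1).
- We prove a matching lower bound for all permutation-invariant classifiers and all explainers: below the threshold, the choice of explanation has a vanishing effect on sufficiency (Theorem 4.1).
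- We deduce that below the threshold a constant loss of sufficiency occurs on every non-degenerate task, whatever the architecture (Corollaries 4.2 and 4.3).

## 2. Preliminaries

Graphs have node set $[n]$, carry no features, and are identified with their edge sets. Thus $|R|$ counts edges, and deleting edges never deletes nodes. A function of graphs is ***invariant*** if it does not change when nodes are relabeled. A ***task*** $\varphi$ and a ***classifier*** $g$ are invariant functions with values in $\{0,1\}$. Both may depend arbitrarily on $n$.

We fix $p$ and $\theta$ as above and write

$$
\ell=\ln n,\qquad a=p\theta,\qquad \rho^2=\frac{\theta(1-p)}{1-p\theta},\qquad \mu=G(n,p),\qquad \nu=G(n,a).
$$

In this notation, $\gamma=\ln\frac1p+\frac{1}{1-\rho^2}\ln\frac1\theta$. Inputs are drawn from $\mu$, and "whp" means with probability tending to one as $n\to\infty$.

**Self-explainable GNNs.** An SE-GNN is a composition $g=f\circ q$ of an equivariant extractor, with $q(G)\subseteq G$, and an invariant head $f$. Like Azzolin et al. (2025), we idealize these modules by placing no limit on their expressive power. A PI for $g(G)$ is an inclusion-minimal $R\subseteq G$ such that $g$ is constant on all graphs between $R$ and $G$.

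**Faithfulness.** For $R\subseteq G$, let $K(\cdot\mid G,R)$ be the law of the graph $Y$ that keeps all of $R$ and keeps each other edge of $G$ independently with probability $\theta$. For a function $b$ of graphs, put

$$
Tb(G,R)=\mathbb E_{Y\sim K(\cdot\mid G,R)}\,b(Y).
$$

We use the scores of Azzolin et al. (2025, Section 5) with these perturbations, which are of the kind used in the robust fidelity of Zheng et al. (2024).

**Definition 2.1** (Faithfulness). The sufficiency and necessity of $R$ for $g(G)$ are

$$
\begin{aligned}
\mathsf{Suf}(R)&=\exp\Big(-\Pr_{Y\sim K(\cdot\mid G,R)}[g(Y)\ne g(G)]\Big),\\
\mathsf{Nec}(R)&=1-\exp\Big(-\Pr_{Y\sim K(\cdot\mid G,G\setminus R)}[g(Y)\ne g(G)]\Big).
\end{aligned}
$$

Their harmonic mean is $\mathsf{Faith}(R)$.

The scores are at most $1$ and $1-1/e$, respectively. For $\theta=\frac12$, sufficiency averages uniformly over the graphs that the definition of a PI quantifies over.

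## 3. Faithfulness Can Be Forged

We first show that both scores can be made optimal by an explanation whose only connection to the task is the label.

**Theorem 3.1.** *Fix $c>c^*$. There are equivariant maps $R_0,R_1$ with the following property. For every task $\varphi$ there is an SE-GNN $g=f\circ q$ such that, whp over $G\sim\mu$:*

1. *$g(G)=\varphi(G)$;*
2. *$q(G)=R_{\varphi(G)}(G)$ and $|q(G)|\le c\ln^2n$;*
3. *$\mathsf{Suf}(q(G))=1-o(1)$ and $\mathsf{Nec}(q(G))=1-1/e-o(1)$.*

*The error terms are uniform in $\varphi$.*

*Proof sketch.* The model recognizes a sufficiency test from the edge density. It then reads the label from the presence or absence of a clique, which the explanation protects from deletion.

Take $p=\theta=\frac12$. The $n^{1-s}$ nodes of highest degree contain a clique of order about $2(1-s)\log_2n$. After the perturbation, these nodes still rank among roughly the top $n^{1-s/3}$. Accidental cliques there have order only $(1-s/3)\log_2n$. The protected clique therefore stands out as long as $s<\frac35$, so its order can be reduced to about $\frac45\log_2n$. A further $O(\log n)$ edges take care of necessity. ∎

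Complete proofs of both theorems are in Appendix A. A detector that ignored degrees would need a clique of $\frac12\log_2^2n$ edges. The saving comes from edges *outside* the explanation, which survive in sufficient numbers to carry part of the message.

The theorem also shows that the equivalence between maximal sufficiency and containing a PI has no approximate version.

**Corollary 3.2.** *There is an SE-GNN whose explanations whp have $O(\log^2n)$ edges and asymptotically optimal $\mathsf{Faith}$, although every PI contains a $1-o(1)$ fraction of the edges of the input.*

*Proof.* Apply Theorem 3.1 with $\varphi$ the parity of $|G|$. Given $e\in G$, the law of $G-e$ has density at most $1/(1-p)$ with respect to $\mu$. So whp $g(G-e)=\varphi(G-e)\ne g(G)$ for all but $o(n^2)$ edges $e\in G$. Every PI contains all of these edges. ∎

## 4. Can Smaller Explanations Be Sufficient?

A better construction might replace the clique by another subgraph, or the degrees by a richer statistic. It might also use an error-correcting code, since the extractor sees the whole input before choosing among $n^{\Theta(\log^2 n)}$ explanations. Our main result shows that none of this improves the constant.

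### 4.1 Below the Threshold, the Score Ignores the Explanation

**Theorem 4.1.** *Fix $0<c<c^*$. For all $n\ge n_0(p,\theta,c)$, every invariant function $b$ with values in $[0,1]$ satisfies*

$$
\Pr_{G\sim\mu}\Big[\exists R\subseteq G:\ |R|\le c\ln^2n,\ \ |Tb(G,R)-Tb(G,\emptyset)|\ge\tfrac1{\ln n}\Big]\le\frac2{\ln n}.
$$

*In particular, for every classifier, whp all explanations with at most $c\ln^2n$ edges satisfy $|\mathsf{Suf}(R)-\mathsf{Suf}(\emptyset)|<1/\ln n$.*

*Proof sketch.* After smoothing $b$, each graph has only polylogarithmically many pairs at which $b$ is sensitive. If some explanation affects $b$, this lets the extractor and an observer of $Y$ agree on one node, with inverse-polylogarithmic probability.

Agreement on $j$ nodes amounts to about $j\ln n$ nats of shared information. An entropy inequality bounds how much of it can be due to pairs among those nodes and to weak biases elsewhere. For $c<c^*$ these sources never suffice, so some other pair must be strongly biased. An endpoint of that pair is one more node on which the two sides can agree. We repeat this until the number of nodes contradicts a second, cruder entropy inequality. ∎

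The explanation may depend on both $G$ and $b$, so the theorem covers MEs as well as all *post-hoc* explainers. Values in $[0,1]$ allow for stochastic models. Invariance is essential. With node identifiers, one could signal the label by protecting the edges within a fixed set of $\omega(1)$ pairs.

### 4.2 The Threshold Does Not Depend on the Task

**Corollary 4.2.** *Fix $0<c<c^*$ and let $n$ be large. Let $g$ be a classifier with $\Pr[g(G)=1]=\pi$, and let $R(G)\subseteq G$ be any explanations with at most $c\ln^2n$ edges. Then*

$$
\Pr_{G\sim\mu,\ Y\sim K(\cdot\mid G,R(G))}[g(Y)\ne g(G)]\ \ge\ (1-\rho^2)\,\pi(1-\pi)-\frac3{\ln n}.
$$

*Proof.* By Theorem 4.1, replacing $R(G)$ with $\emptyset$ changes the probability by at most $3/\ln n$. The pairs $(G_e,Y_e)$ are then independent, each with correlation $\rho$. Conditioning on $Y$ therefore multiplies the degree-$j$ Fourier coefficients of $g(G)$ by $\rho^j$. Hence

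$$
\mathbb E\,(g(G)-g(Y))^2\ge\operatorname{Var}g(G)-\operatorname{Var}\mathbb E[g(G)\mid Y]\ge(1-\rho^2)\pi(1-\pi).\qquad∎
$$

For $p=\theta=\pi=\frac12$, the prediction changes with probability at least $\frac16-o(1)$. Call a task ***non-degenerate*** if both labels have probability bounded away from zero. Theorem 3.1 and Corollary 4.2 together answer our question.

**Corollary 4.3.** *Let $\varphi$ be a non-degenerate task. If $c>c^*$, some model of accuracy $1-o(1)$ whp has explanations with at most $c\ln^2n$ edges and asymptotically optimal $\mathsf{Faith}$. If $c<c^*$, no such model exists.*

The forgery can be smaller than the honest explanation even on a motif task. Suppose that $p=\theta=\frac12$ and that the presence of a clique of a given order is a non-degenerate task. The clique then has $(2+o(1))\log_2^2n$ edges, more than six times as many as the forgery.

## 5. Related Work

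**Misleading explanations.** Jethani et al. (2021) observed that explanations can encode the label. Slack et al. (2020) and Hsia et al. (2024) exploited models that recognize perturbed inputs. Theorem 3.1 uses both ideas. Closest to it, Azzolin et al. (2026) showed that SE-GNNs can encode labels in nodes that recur in every input, and that many faithfulness metrics fail to detect this. Our inputs have no such marked nodes. We determine the asymptotic cost of encoding in their absence, and prove a lower bound against every scheme.

**Planted subgraphs.** The detection threshold for a clique planted independently of a random graph is classical (see Arias-Castro & Verzelen, 2014). Mossel et al. (2023) study all-or-nothing transitions for recovering general planted subgraphs. Here the protected subgraph is chosen after seeing a graph correlated with the background. For cliques at $p=\theta=\frac12$, this lowers the constant from $\frac12$ to $\frac8{25}$.

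**Symmetry and noise.** The scale $\log^2n$ is familiar from influence bounds for graph properties (Friedgut & Kalai, 1996; Bourgain & Kalai, 1997), whose optimal order was recently established by OpenAI (2026). Those bounds concern total influence and threshold width up to constant factors. Theorem 4.1 concerns adaptively chosen sets of edges and has a sharp constant.

Our proof uses the link between hypercontractivity and relative entropy (Ahlswede & Gács, 1976). The general contraction coefficient for relative entropy can exceed $\rho^2$ (Anantharam et al., 2013), and it does so for edge deletion. The node-by-node argument is what lets us reach $\rho^2$. We also borrow the Csiszár sum identity, as used for channels with known state (Gelfand & Pinsker, 1980), the entropic proof of Chang's inequality (Impagliazzo et al., 2014), and the identification of nodes by degree rank (Babai et al., 1980).

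## 6. Conclusion and Limitations

On dense random graphs, sufficiency under random edge deletion has two regimes. Below $c^*\ln^2n$ edges it cannot distinguish any explanation from the empty one. Above that size, it can be maximized together with necessity by encoding the label. The best trade-off between size and near-maximal faithfulness therefore carries no information about the task to leading order.

**Limitations.** The results are asymptotic, and we have not tried to make $n_0$ practical. They concern featureless graphs with constant $p\le\frac12$ and a fixed deletion rate, which the forging model knows. Sparse graphs and node deletions remain open. The lower bound holds for every invariant architecture, but we do not claim that the forging model is efficient or that training would find it.

## Impact Statement

These results indicate that a small explanation with a high faithfulness score should not be accepted, on its own, as evidence of how a model from an untrusted provider reaches its decisions.

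## References

- Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- Anantharam, V., Gohari, A., Kamath, S., and Nair, C. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
- Arias-Castro, E. and Verzelen, N. Community detection in dense random networks. *Ann. Statist.*, 2014.
- Azzolin, S., Malhotra, S., Passerini, A., and Teso, S. Beyond topological self-explainable GNNs: A formal explainability perspective. *ICML*, 2025.
- Azzolin, S., Teso, S., Lepri, B., Passerini, A., and Malhotra, S. GNN explanations that do not explain and how to find them. arXiv:2601.20815, 2026.
- Babai, L., Erdős, P., and Selkow, S. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- Bollobás, B. *Random Graphs*, 2nd edition. Cambridge University Press, 2001.
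- Bourgain, J. and Kalai, G. Influences of variables and threshold intervals under group symmetries. *GAFA*, 1997.
- Friedgut, E. and Kalai, G. Every monotone graph property has a sharp threshold. *Proc. AMS*, 1996.
- Gelfand, S. and Pinsker, M. Coding for channel with random parameters. *Probl. Control Inform. Theory*, 1980.
- Hsia, J., Pruthi, D., Singh, A., and Lipton, Z. Goodhart's law applies to NLP's explanation benchmarks. *Findings of EACL*, 2024.
- Impagliazzo, R., Moore, C., and Russell, A. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- Jethani, N., Sudarshan, M., Aphinyanaphongs, Y., and Ranganath, R. Have we learned to explain? How interpretability methods can learn to encode predictions in their interpretations. *AISTATS*, 2021.
- Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N., and Zadik, I. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830, 2023.
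- OpenAI. A sharp threshold bound for monotone graph properties. Preprint, github.com/openai/math, 2026.
- Slack, D., Hilgard, S., Jia, E., Singh, S., and Lakkaraju, H. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. *AIES*, 2020.
- Zheng, X., Shirani, F., Wang, T., Cheng, W., Chen, Z., Chen, H., Wei, H., and Luo, D. Towards robust fidelity for evaluating explainability of graph neural networks. *ICLR*, 2024.

## A. Proofs

### A.1 Proof of Theorem 3.1

**Preliminaries.** We use the following standard facts (Bollobás, 2001, Chapters 1, 3, 9 and 11).

- **(F1)** Fix $r\in(0,1)$ and $s>0$, and let $N=(1-o(1))n$. A $\mathrm{Bin}(N,r)$ variable exceeds its mean by $\sqrt{(2s+o(1))r(1-r)n\ell}$ with probability $n^{-s+o(1)}$.
- **(F2)** Whp, $G(N,p)$ has clique number $(2+o(1))\ln N/\ln(1/p)$ and has no nontrivial automorphism.
- **(F3)** If $m\to\infty$, $m=o((n/\ell)^{1/4})$ and $\alpha\to0$, then whp all consecutive gaps among the $m$ largest degrees of $G(n,p)$ are at least $\alpha m^{-2}\sqrt{p(1-p)n/\ell}$.

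Choose $\beta$ with $2/\gamma<\beta<2/\ln(1/p)$ and $\beta^2/2<c$. Put $s_*=1-\frac\beta2\ln\frac1p\in(0,1)$. The inequality $\beta\gamma>2$ is equivalent to $1-\rho^2s_*<\frac\beta2\ln\frac1a$. So we can fix $0<s_1<s_2<s_3<s_*$ with

$$
1-\rho^2s_1<\tfrac\beta2\ln\tfrac1a. \tag{2}
$$

Let $v=\lceil\beta\ell\rceil$, $w=\lfloor\sqrt\ell\rfloor$, $\tau=(p+a)/2$ and $d(s)=np+\sqrt{2sp(1-p)n\ell}$. A node is *heavy* if its degree is at least $\theta d(s_1)$.

**Accidental cliques.** Whp, $H\sim\nu$ has no clique on $v'=v-w$ heavy nodes. Indeed, for a fixed set of $v'$ nodes, the edges inside it and the $v'$ degrees towards its complement are independent. Each of these degrees would have to be at least $\theta d(s_1)-v'$. Since $\theta^2p(1-p)=\rho^2a(1-a)$, (F1) bounds the expected number of such cliques by

$$
\big(n^{1-\rho^2s_1+o(1)}\,a^{(v'-1)/2}\big)^{v'},
$$

which tends to zero by (2).

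**Available cliques.** Whp, $G\sim\mu$ has a clique on $v+2w$ nodes of degree at least $d(s_2)$. To see this, fix a set $V'$ of $\lfloor n/\ell\rfloor$ nodes. Select those with at least $p(n-|V'|)+\sqrt{2s_3p(1-p)n\ell}$ neighbors outside $V'$. By (F1) and independence, whp $n^{1-s_3+o(1)}$ nodes are selected.

The selection is independent of the edges inside $V'$. By (F2) and $s_3<s_*$, the selected nodes whp contain a clique of order $v+2w$. By Hoeffding's inequality, whp every node of $V'$ has at least $p|V'|-2\sqrt n$ neighbors in $V'$. This gives the degree bound.

**Two blocks.** When the $2w+1$ largest degrees of a graph are distinct, let $B_0$ be the $w$ nodes of highest degree and $B_1$ the next $w$. By (F3), whp the gaps between these degrees exceed $n^{1/3}$.

For a graph with such gaps, consider the family obtained by changing the pairs inside $B_0\cup B_1$ arbitrarily. All its members have the same blocks, so two such families are equal or disjoint. Conditioned on a family, these pairs are independent $\mathrm{Bernoulli}(p)$ variables. Hence whp both blocks have edge density $p\pm w^{-1/2}$.

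Call $G$ *good* if it has these gaps and densities, has no nontrivial automorphism, has at least $\tau\binom n2+c\ell^2$ edges, and contains a $v$-clique $C$ outside $B_0\cup B_1$ whose nodes have degree at least $d(s_2)$. We have shown that $G$ is good whp. Choose $C$ in one representative of each good isomorphism class, and transport it along the unique isomorphisms. For good $G$, define

$$
R_0(G)=G[B_1],\qquad R_1(G)=G[B_0]\cup G[C],
$$

and let both be empty otherwise. These maps are equivariant and select at most $c\ell^2$ edges.

**The model.** Define $g(X)$ by the first rule that applies.

1. If $|X|<\tau\binom n2$, output $1$ exactly when $X$ has a clique on $v$ heavy nodes.
2. If the blocks of $X$ are defined and exactly one block $B_i$ has density below $\tau$, output $i$.
3. Output $\varphi(X)$.

Then $g$ is invariant and agrees with $\varphi$ on good graphs. On those graphs let $q(G)=R_{\varphi(G)}(G)$. On the others let $q(X)=X$ if $g(X)=1$, and $q(X)=\emptyset$ otherwise. With $f(R)=\mathbf 1[|R|>\binom w2]$, we have $g=f\circ q$ on all graphs when $n$ is large.

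**Sufficiency.** Write $Y=H\cup q(G)$, where $H$ keeps each edge of $G$ with probability $\theta$. Then $H\sim\nu$, so whp rule 1 applies to $Y$.

If $\varphi(G)=1$, the clique $C$ survives. By Hoeffding's inequality, each of its nodes fails to be heavy with probability $n^{-\Omega(1)}$. If $\varphi(G)=0$, a heavy $v$-clique in $Y$ would give a heavy $(v-w)$-clique in $H$ after discarding the nodes of $B_1$.

Thus $g(Y)=g(G)$ whp over the pair $(G,Y)$. By Markov's inequality, $\mathsf{Suf}(q(G))=1-o(1)$ whp over $G$.

**Necessity.** Let $G$ be good, and keep each edge of $q(G)$ with probability $\theta$. At most $c\ell^2$ edges are lost, so rule 1 does not apply and the blocks stay the same. The density of $B_{\varphi(G)}$ is unchanged, while that of the other block whp drops to $a+o(1)<\tau$. Rule 2 then outputs $1-\varphi(G)$. ∎

### A.2 Proof of Theorem 4.1

**Preliminaries.** Constants depend only on $p,\theta,c$, and $n$ is large in terms of them. Put $k=\lfloor c\ell^2\rfloor$, and call $R\subseteq G$ *admissible* if $|R|\le k$. Write

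$$
Mb(G)=\max_{R\text{ admissible}}Tb(G,R),\qquad \nu(b)=\mathbb E_\nu\,b.
$$

A function is *$U$-invariant* if it is unchanged by all permutations that fix every node of $U$. We write $\mathrm{KL}$ for relative entropy in nats, and $\mathrm{kl}(x\|y)$ for its value on Bernoulli laws. Pinsker's inequality states that $\mathrm{kl}(x\|y)\ge2(x-y)^2$.

We use two sets of constants. Index $1$ gives the sharp entropy inequality and index $0$ the crude one:

$$
\kappa_0=\frac1\theta,\quad\kappa_1=\frac1{\rho^2},\quad A_0=0,\quad A_1=\frac15,\quad \Gamma_i=\ln\frac1p+\frac{\kappa_i}{\kappa_i-1}\ln\frac1\theta.
$$

Here $1<\kappa_0<\kappa_1$ and $\Gamma_1=\gamma$. From $p\le\frac12$ and $\ln\frac1\theta\ge1-\theta$ we get $\gamma>1$ and $\Gamma_0\le2\gamma$. Define

$$
\psi(s)=\frac s{10}+\Big(\gamma-\frac15\Big)\min\Big(\frac cs,\frac s2\Big),\qquad \psi^*=\sup_{0<s\le5/\gamma}\psi(s).
$$

For $s\le\sqrt{2c}$ we have $\psi(s)=\gamma s/2\le\sqrt{c/c^*}<1$. Beyond that point $\psi$ is convex, and $\psi(5/\gamma)<\frac12+\frac25$. Hence $\psi^*<1$. Fix $\xi>0$ so small that the numbers $\kappa_i'=\kappa_i/(1+\xi)^2$ satisfy

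$$
\kappa_1'-1>\psi^*(\kappa_1-1),\qquad \kappa_0'-1\ge\tfrac9{10}(\kappa_0-1). \tag{3}
$$

#### The entropy inequalities

**Lemma A.1.** *There are constants $t\ge\kappa_1$, $\delta\in(0,p)$ and $C_0>0$ such that, for $i\in\{0,1\}$, $y\in[0,1]$, $0\le r\le x\le1$ and $m=\theta x+(1-\theta)r$,*

$$
\kappa_i'\,\mathrm{kl}(y\|a)\le \mathrm{kl}(x\|p)+t\,\mathrm{kl}(y\|m)+(\kappa_i-1)\big(A_i+(\Gamma_i-A_i)r\big), \tag{4}
$$

$$
\kappa_i'\,\mathrm{kl}(y\|a)\le \mathrm{kl}(x\|p)+t\,\mathrm{kl}(y\|\theta x)+C_0\mathbf 1[x<p-\delta]. \tag{5}
$$

*Proof.* Let $F_\kappa(x)=\kappa\,\mathrm{kl}(\theta x\|a)-\mathrm{kl}(x\|p)$. Then $F_\kappa(p)=F_\kappa'(p)=0$ and

$$
xF_\kappa''(x)=\frac{\kappa\theta}{1-\theta x}-\frac1{1-x}.
$$

So $F_\kappa''(x)\le0$ exactly when $\kappa\theta(1-x)/(1-\theta x)\le1$. The left side decreases in $x$ and equals $\kappa\rho^2$ at $x=p$. It follows that $F_{\kappa_0}\le0$ on $[0,1]$, that $F_{\kappa_1}\le0$ on $[p,1]$, and that for some $\delta\in(0,p)$,

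$$
F_{\kappa_1/(1+\xi)}\le0\quad\text{on }[p-\delta,1]. \tag{6}
$$

For $x\le p$, Taylor's formula gives

$$
F_{\kappa_1}(x)\le\int_0^puF_{\kappa_1}''(u)\,du=(\kappa_1-1)\int_0^p\frac{\theta(p-u)\,du}{(1-\theta u)(1-u)}\le(\kappa_1-1)\int_0^{1/2}\frac{\frac12-u}{(1-u)^2}\,du.
$$

The last integral is $\ln2-\frac12<\frac15$. This proves the case $r=0$ of

$$
\kappa_i\,\mathrm{kl}(m\|a)-\mathrm{kl}(x\|p)\le(\kappa_i-1)\big(A_i+(\Gamma_i-A_i)r\big). \tag{7}
$$

When $r=x$ we have $m=x$, and the left side is convex in $x$. The inequality holds at $x=0$ and is an equality at $x=1$, so it holds whenever $r=x$. Convexity in $r$ now gives (7) in general.

Next, there is a constant $C_1\ge1$ such that, for all $y,m\in[0,1]$,

$$
\mathrm{kl}(y\|a)\le(1+\xi)\,\mathrm{kl}(m\|a)+C_1\,\mathrm{kl}(y\|m). \tag{8}
$$

For $m$ in a fixed closed neighborhood of $a$ inside $(0,1)$, use the identity

$$
\mathrm{kl}(y\|a)=\mathrm{kl}(y\|m)+\mathrm{kl}(m\|a)+(y-m)\ln\frac{m(1-a)}{a(1-m)}.
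$$

Its last term is $O(|y-m||m-a|)$, so (8) follows from AM–GM and Pinsker's inequality. For the other $m$, the term $\xi\,\mathrm{kl}(m\|a)$ is bounded away from zero. Uniform continuity of $\mathrm{kl}(\cdot\|a)$ then gives (8) when $|y-m|$ is below a small constant, and Pinsker's inequality gives it otherwise.

Take $t=\kappa_1C_1$ and $C_0=\kappa_1\ln(1/a)$. Multiplying (8) by $\kappa_i'$ and applying (7) gives (4). Applying (6) instead, with $m=\theta x$, gives (5) for $x\ge p-\delta$. For $x<p-\delta$, (5) holds because $\mathrm{kl}(y\|a)\le\ln(1/a)$. ∎

**Lemma A.2.** *Let $b$ take values in $(0,1]$. Split the pairs of nodes into two ordered sets $I$ and $O$. Let $R(G)\subseteq G\cap I$ be admissible, and let $0<h(G)\le Tb(G,R(G))$. Put $Z=\mathbb E_\mu h^t$ and $Q(G)=\mu(G)h(G)^t/Z$. For $e\in O$, let $x_e=Q(G_e=1\mid G_{<e})$, where $G_{<e}$ lists the earlier coordinates of $O$. Then, for $i\in\{0,1\}$,*

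$$
\ln Z-\kappa_i'\ln\nu(b)\le(\kappa_i-1)\big(A_i|I|+(\Gamma_i-A_i)\min(k,|I|)\big)+C_0\sum_{e\in O}Q(x_e<p-\delta).
$$

*Proof.* Extend $Q$ by $Q(Y\mid G)\propto K(Y\mid G,R(G))\,b(Y)$, and take all expectations under $Q$. Then

$$
\begin{aligned}
D_G&:=\mathrm{KL}(Q_G\|\mu)=t\,\mathbb E\ln h-\ln Z,\\
D_K&:=\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid G)\,\|\,K(\cdot\mid G,R(G))\big)\le\mathbb E\ln b-\mathbb E\ln h,\\
D_Y&:=\mathrm{KL}(Q_Y\|\nu)\ge\mathbb E\ln b-\ln\nu(b).
\end{aligned}
$$

The last line is the Gibbs variational inequality. Since $t\ge\kappa_i'$ and $b\le1$,

$$
\ln Z-\kappa_i'\ln\nu(b)\le\kappa_i'D_Y-D_G-tD_K. \tag{9}
$$

Write $\mathsf D(\cdot\mid\cdot)$ for conditional relative entropy with respect to the product law with $\mathrm{Bernoulli}(p)$ coordinates for $G$ and $\mathrm{Bernoulli}(a)$ coordinates for $Y$. By convexity, extra conditioning cannot decrease $\mathsf D$. Let $W=(G_O,Y_O)$, and let $J$ be the mutual information of $G_I$ and $Y_O$ given $G_O$.

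No pair of $O$ is protected, so under $K$ the law of $Y_O$ depends only on $G_O$. The chain rule gives

$$
D_Y\le\mathsf D(Y_O)+\mathsf D(Y_I\mid W),\qquad D_G=\mathsf D(G_O)+\mathsf D(G_I\mid W)-J,\qquad D_K=D_O+J+D_I.
$$

Here $D_O$ and $D_I$ are the expected divergences of $Q(Y_O\mid G_O)$ and $Q(Y_I\mid G,Y_O)$ from the corresponding laws under $K$. As $t\ge1$ and $J\ge0$, the right side of (9) is at most

$$
\big[\kappa_i'\mathsf D(Y_O)-\mathsf D(G_O)-tD_O\big]+\big[\kappa_i'\mathsf D(Y_I\mid W)-\mathsf D(G_I\mid W)-tD_I\big]. \tag{10}
$$

*Pairs in $O$.* Put $y_e=Q(Y_e=1\mid G_{<e},Y_{<e})$. Then

$$
\mathsf D(Y_O)\le\sum_e\mathbb E\,\mathrm{kl}(y_e\|a),\qquad \mathsf D(G_O)=\sum_e\mathbb E\,\mathrm{kl}(x_e\|p),\qquad D_O\ge\sum_e\mathbb E\,\mathrm{kl}(y_e\|\theta x_e).
$$

For the last inequality, view $D_O$ as the divergence of $Q(G_O,Y_O)$ from $Q(G_O)K(Y_O\mid G_O)$. Reveal the pairs $(G_e,Y_e)$ in order. Under the second law, $Y_e=1$ has conditional probability $\theta x_e$, so the chain rule and data processing give the bound. By (5), the first bracket of (10) is at most $C_0\sum_eQ(x_e<p-\delta)$.

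*Pairs in $I$.* The set $R(G)$ depends on all of $G$, so we condition differently. For $e\in I$, let $W_e=(W,Y_{<e},G_{>e})$, with indices now ranging over $I$. Let $x_e,y_e,r_e$ be the probabilities of $e\in G$, $e\in Y$ and $e\in R(G)$ given $W_e$. We have

$$
\mathsf D(Y_{\le e},G_{>e}\mid W)-\mathsf D(Y_{<e},G_{\ge e}\mid W)=\mathbb E\big[\mathrm{kl}(y_e\|a)-\mathrm{kl}(x_e\|p)\big].
$$

Summed over $e$, the left side telescopes to $\mathsf D(Y_I\mid W)-\mathsf D(G_I\mid W)$. Moreover,

$$
\mathsf D(Y_I\mid W)\le\sum_e\mathbb E\,\mathrm{kl}(y_e\|a),\qquad D_I\ge\sum_e\mathbb E\,\mathrm{kl}\big(y_e\,\|\,\theta x_e+(1-\theta)r_e\big).
$$

The second inequality follows from the chain rule and joint convexity, since $W_e$ is a function of $(G,Y_O,Y_{<e})$. Combine the telescoped identity with $\kappa_i'-1$ times the first inequality and $t$ times the second, and apply (4). The second bracket of (10) is then at most

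$$
(\kappa_i-1)\sum_{e\in I}\big(A_i+(\Gamma_i-A_i)\,\mathbb Er_e\big).
$$

Finally, $\sum_e\mathbb Er_e=\mathbb E|R(G)|\le\min(k,|I|)$. ∎

#### Smoothing

Let $N_zb(Y)=\mathbb E\,b(Y')$, where each coordinate of $Y'$ independently equals that of $Y$ with probability $z$ and is otherwise redrawn from $\mathrm{Bernoulli}(a)$. This operator preserves $\nu(b)$, upper and lower bounds on $b$, and $U$-invariance.

**Lemma A.3.** *Let $b$ take values in $[0,1]$.*

*(a) Let $z=1-\ell^{-10}$. With probability at least $1-1/n$ over $G$, all admissible $R$ satisfy $|Tb(G,R)-TN_zb(G,R)|=O(\ell^{-2})$.*

*(b) Some $z\in[0,1-\ell^{-10}]$ satisfies $\mathbb E_\mu(MN_zb)^t\ge\ell^{-9}\big(\mathbb E_\mu(Mb)^t-e^{-\ell^3}\big)$.*

*Proof.* Let $\chi_S$ and $\chi_S'$ be the orthonormal product bases for $\nu$ and $\mu$. Let $b_j$ be the degree-$j$ part of $b$ in the first basis, so that $N_zb=\sum_jz^jb_j$. With $\omega=\sqrt{(1-a)/a}$, we have for $R\subseteq G$

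$$
T\chi_S(G,R)=\omega^{|S\cap R|}\rho^{|S\setminus R|}\chi'_{S\setminus R}(G).
$$

Fix $R$ with $|R|\le k$. Grouping the sets $S$ by $S\cap R$ and using Parseval's identity in each group gives

$$
\big\|\mathbf 1[R\subseteq G]\,Tb_j(G,R)\big\|_{L^2(\mu)}\le(1+\omega/\rho)^k\rho^j.
$$

Let $D=\lceil\ell^4\rceil$ and $\varepsilon(G)=\sum_{R\text{ admissible}}\sum_{j>D}|Tb_j(G,R)|$. There are at most $n^{2k}=e^{O(\ell^3)}$ choices of $R$, so $\mathbb E_\mu\varepsilon=e^{-\Omega(\ell^4)}$.

For admissible $R$, the polynomial $P(z)=\sum_{j\le D}z^j\,Tb_j(G,R)$ is within $\varepsilon(G)$ of $TN_zb(G,R)$ on $[0,1]$. The Markov brothers' inequality on this interval states that $\|P'\|_\infty\le2D^2\|P\|_\infty$.

With probability at least $1-1/n$ we have $\varepsilon(G)\le\ell^{-2}$. Then $\|P\|_\infty\le2$, and the difference in (a) is at most $2\ell^{-2}+4D^2\ell^{-10}$.

For (b), let $z_i=i/(4D^2)$ for $0\le i<4D^2$. The same inequality gives $\|P\|_\infty\le2\max_i|P(z_i)|$, so $Mb\le2\max_iMN_{z_i}b+3\varepsilon$. Since $u\mapsto u^t$ is $t$-Lipschitz on $[0,1]$,

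$$
(Mb)^t\le2^t\sum_i(MN_{z_i}b)^t+3t\varepsilon.
$$

Take expectations and choose the best $i$. ∎

#### Finding one more node

Call $b$ *smooth* if $b=N_z\tilde b$ for some $z\le1-\ell^{-10}$ and some $\tilde b$ with values in $[e^{-\ell^3},1]$. Put $\sigma=\ell^{-4}$, and write $Y\oplus e$ for $Y$ with the pair $e$ toggled. A pair $e$ is *critical* for $(G,R)$ if

$$
\mathbb E_{Y\sim K(\cdot\mid G,R)}\,b(Y\oplus e)\le(1-\sigma)\,Tb(G,R).
$$

**Lemma A.4.** *Let $b$ be smooth and $U$-invariant, with $|U|\le n/2$.*

*(a) Each $(G,R)$ has at most $\ell^{37}$ critical pairs.*

*(b) Let $h\ge0$. Suppose that whenever $h(G)>0$, some admissible $R$ has $Tb(G,R)\ge h(G)$ and has a critical pair not contained in $U$. Then there are $u\notin U$ and a $(U\cup\{u\})$-invariant $b'$ with values in $[0,1]$ such that*

$$
\nu(b')\le\frac{\ell^{33}}n\,\nu(b),\qquad \mathbb E_\mu(Mb')^t\ge\frac{(\sigma/2)^t}n\,\mathbb E_\mu h^t.
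$$

*Proof.* Call $e$ *pivotal* for $Y$ if $b(Y\oplus e)\le(1-\sigma/2)b(Y)$. We first show that every $Y$ has at most $\ell^{32}$ pivotal pairs.

Let $P$ be the product law of the noisy copy $Y'$ of $Y$, and let $\tilde P\propto\tilde b\,P$. Then $\mathrm{KL}(\tilde P\|P)\le\ln(1/b(Y))\le\ell^3$. Let $\Lambda_e(Y'_e)$ be the likelihood ratio of starting the noise from $Y\oplus e$ against starting it from $Y$. It lies in $[0,\ell^{10}/a]$. Its mean is $1$ under $P$ and $b(Y\oplus e)/b(Y)$ under $\tilde P$.

At a pivotal pair, the marginals of $P$ and $\tilde P$ therefore differ by at least $a\ell^{-14}/2$. Relative entropy from a product law is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, there are at most $2\ell^{31}/a^2\le\ell^{32}$ pivotal pairs.

Now let $e$ be critical for $(G,R)$, and draw $Y$ from the law proportional to $K(Y\mid G,R)\,b(Y)$. The nonnegative ratio $b(Y\oplus e)/b(Y)$ has mean at most $1-\sigma$. So $e$ is pivotal with probability at least $\sigma/2$. Summing over $e$ proves (a).

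For (b), put $b^u(Y)=b(Y)\,\mathbf 1[u\text{ lies in a pivotal pair of }Y]$. This function is $(U\cup\{u\})$-invariant, and $\sum_ub^u\le2\ell^{32}b$. By symmetry, $\nu(b^u)$ is the same for all $u\notin U$, which gives the first bound for each of them.

If $h(G)>0$, take an endpoint $u\notin U$ of the given critical pair. The pivotality bound just proved gives $Tb^u(G,R)\ge(\sigma/2)\,Tb(G,R)$. Hence $\sum_{u\notin U}(Mb^u)^t\ge(\sigma/2)^th^t$ pointwise. Take expectations and choose the best $u$. ∎

Critical pairs will come from a penalized maximum. For smooth $b$ and a set $I$ of pairs, define

$$
h_I(G)=\max\big\{(1-\sigma)^{|R|}\,Tb(G,R):\ R\subseteq G\cap I,\ |R|\le k\big\}.
$$

Write $h_{\rm all}$ when $I$ contains all pairs. Note that $h_{\rm all}\ge(1-c\ell^{-2})Mb$.

**Lemma A.5.** *Let $R$ attain $h_I(G)$. Every $e\in R$ is critical for $(G,R)$. So is every $e\notin G$ with $h_I(G+e)\le(1-\sigma)h_I(G)$.*

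*Proof.* In the first case, maximality gives $Tb(G,R-e)\le(1-\sigma)Tb(G,R)$. In the second, $R$ is a candidate for $G+e$, so $Tb(G+e,R)\le(1-\sigma)Tb(G,R)$. In both cases the left side is a convex combination of $Tb(G,R)>0$ and $\mathbb E_{Y\sim K(\cdot\mid G,R)}b(Y\oplus e)$. The latter must therefore be at most $(1-\sigma)Tb(G,R)$. ∎

#### The induction

Put $L=\ell^{5t+50}$ and $j^*=\lfloor5\ell/\gamma\rfloor$. A *marker of order $j$* is a set $U$ of $j$ nodes with a $U$-invariant function $b$, valued in $[0,1]$, such that

$$
\nu(b)\le(L/n)^j,\qquad \mathbb E_\mu(Mb)^t\ge(Ln)^{-j}.
$$

We show that a counterexample to the theorem yields markers of all orders $1,\dots,j^*$, and that no marker of order $j^*$ exists.

**A counterexample gives a marker of order one.** Replacing $b$ by $1-b$ if needed, with probability at least $1/\ell$ some admissible $R$ has $Tb(G,R)\ge Tb(G,\emptyset)+1/\ell$. Replace $b$ by the smooth function $N_z\max(b,e^{-\ell^3})$, with $z=1-\ell^{-10}$. By Lemma A.3(a), the event

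$$
h_{\rm all}(G)\ge Tb(G,\emptyset)+\frac1{4\ell}
$$

has probability at least $1/(2\ell)$. On this event every maximizer is nonempty, so it has a critical pair by Lemma A.5.

Apply Lemma A.4(b) with $U=\emptyset$, taking $h=h_{\rm all}$ on the event and $h=0$ elsewhere. It gives $\nu(b')\le\ell^{33}/n$ and $\mathbb E_\mu(Mb')^t\ge\ell^{-5t-2}/n$. This is a marker of order one.

**Markers can be smoothed.** Take a marker of order $j$, with $1\le j\le j^*$. Replace its function by its maximum with $e^{-\ell^3}$ and apply Lemma A.3(b). Since $(Ln)^{-j}=e^{-O(\ell^2)}$, we obtain a smooth $U$-invariant $b$ with

$$
\nu(b)\le2(L/n)^j,\qquad Z:=\mathbb E_\mu h_{\rm all}^t\ge\ell^{-10}(Ln)^{-j}. \tag{11}
$$

As $\ln L=o(\ell)$, it follows uniformly in $j$ that

$$
\ln(Z/2)-\kappa_i'\ln\nu(b)\ge(\kappa_i'-1-o(1))\,j\ell. \tag{12}
$$

**A marker of order $j<j^*$ can be extended.** Let $I$ be the set of pairs inside $U$, and $O$ its complement. We claim that some $h$ with $\mathbb E_\mu h^t\ge\ell^{-38}Z$ meets the hypothesis of Lemma A.4(b). That lemma and (11) then give a marker of order $j+1$, by the choice of $L$.

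Suppose first that the graphs with $h_{\rm all}>h_I$ contribute at least half of $Z$. On these graphs every maximizer for $h_{\rm all}$ contains a pair of $O$, which is critical by Lemma A.5. So $h=h_{\rm all}\mathbf 1[h_{\rm all}>h_I]$ works.

Otherwise $\mathbb E_\mu h_I^t\ge Z/2$. Fix a maximizer $R(G)$ for each $h_I(G)$, and apply Lemma A.2 to $h_I$ with $i=1$. Since $|I|\le j^2/2$, the first term of its bound is at most $(\kappa_1-1)\,\psi(j/\ell)\,j\ell$. By (3) and (12),

$$
C_0\sum_{e\in O}Q(x_e<p-\delta)\ge1. \tag{13}
$$

For $e\in O$, let $E_e$ be the event $h_I(G+e)\le(1-\sigma)h_I(G-e)$. It depends only on the coordinates $G_{-e}$ other than $e$. Outside $E_e$,

$$
Q(G_e=1\mid G_{-e})\ge p(1-\sigma)^t\ge p-\delta/2.
$$

Averaging gives $x_e\ge p-\delta/2-Q(E_e\mid G_{<e})$. By Markov's inequality, $Q(x_e<p-\delta)\le(2/\delta)\,Q(E_e)$.

On $E_e$, the pair $e$ is absent with conditional probability at least $1-p\ge\frac12$. When absent, it is critical for $(G,R(G))$ by Lemma A.5. Therefore

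$$
Q(x_e<p-\delta)\le\frac4\delta\,Q(e\text{ is critical}).
$$

By (13), the expected number of critical pairs in $O$ under $Q$ is at least $\delta/(4C_0)$. By Lemma A.4(a), the event that there is one has $Q$-probability at least $\delta/(4C_0\ell^{37})$. Taking $h=h_I$ on this event and $h=0$ elsewhere proves the claim.

**No marker has order $j^*$.** Smooth such a marker as above. Apply Lemma A.2 to $h_{\rm all}$ with $i=0$ and $O=\emptyset$. Together with (12), it gives

$$
(\kappa_0'-1-o(1))\,j^*\ell\le(\kappa_0-1)\,\Gamma_0\,k.
$$

Divide by $(\kappa_0-1)\ell^2$. By (3), the left side becomes at least $\frac{9}{2\gamma}-o(1)$. The right side becomes at most $2\gamma c<\frac4\gamma$. This is a contradiction for large $n$, which proves the bound on $Tb$.

For the statement about $\mathsf{Suf}$, take $b=g$. The probability that the label changes is $Tg(G,R)$ or $1-Tg(G,R)$, according to the value of $g(G)$, and $u\mapsto e^{-u}$ is $1$-Lipschitz on $[0,1]$. ∎
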